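\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Non-instantaneous Impulsive Riemann--Liouville Systems with Sublinear Lipschitz Nonlinearities:\\ A Kalman-type Criterion for Approximate Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study semilinear Riemann--Liouville systems of order $\eta\in(0,1)$ with fixed lower limit and non-instantaneous impulses in a Banach space. The operator $A$ generates an arbitrary $C_0$-semigroup and the control operator $B$ is bounded. Under a Kalman-type condition on $(A,B)$, the system is shown to be approximately controllable for every globally Lipschitz nonlinearity of sublinear growth. No compactness, range condition or smallness of constants is assumed. The state can also be made to follow any continuous path between the impulses, up to a small error in a sublinear integral cost. In reflexive spaces the condition is necessary for this tracking property. It is also necessary there for countably many copies of $(A,B)$ to be approximately controllable under all sublinear Lipschitz couplings. Finally, we remove from the range-condition theorem of Sahijwani, Sukavanam and Haq the differentiability of the semigroup and all size restrictions on the impulses.
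\end{abstract}

\section{Introduction}\label{s1}

A system is approximately controllable if its state can be brought arbitrarily close to any target at a given time. A basic question is which nonlinear perturbations of a linear system preserve this property. In finite dimensions, controllability survives all continuous perturbations of sublinear growth \cite{dauer}; see \cite{HP} for recent work and a review. The fixed point arguments behind this fact need compactness.

Several substitutes are known in infinite dimensions. H.~X.~Zhou \cite{zhou83} and Naito \cite{naito} introduced range conditions on the control operator, and Do \cite{do} allowed small linear growth at infinity. Bounded nonlinearities can be handled by acting only on a short final interval \cite{BG}. For the heat equation with one scalar control supported in a subinterval, Khapalov \cite{khapalov} admitted growth like a power of the logarithm.

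For Riemann--Liouville equations, Liu and Li \cite{LL} obtained approximate controllability from a range condition and a small Lipschitz constant. Non-instantaneous impulses, which act during whole time intervals, were introduced by Hern\'andez and O'Regan \cite{HO}. Arora, Mohan and Dabas \cite{AMD} treated them for Caputo systems of order in $(1/2,1)$, with a compact semigroup and bounded impulses.

This article concerns the system of Sahijwani, Sukavanam and Haq \cite{SSH}:
\begin{equation}\label{sys}
\begin{aligned}
&{}_0D_t^\eta z(t)=Az(t)+Bu(t)+h(t,z(t)), && t\in\textstyle\bigcup_{r=0}^m(p_r,t_{r+1}],\\
&z(t)=\psi_r(t,z(t_r^-)), && t\in(t_r,p_r],\quad r=1,\dots,m,\\
&{}_{p_r}I_t^{1-\eta}z(t)|_{t=p_r}=\psi_r(p_r,z(t_r^-)), && r=1,\dots,m,\\
&{}_0I_t^{1-\eta}z(t)|_{t=0}=z_0\in Z.
\end{aligned}
\end{equation}
Here $0<\eta<1$, $m\ge0$ and $0=p_0<t_1<p_1<\dots<p_m<t_{m+1}=a$. The spaces $Z$ and $U$ are real Banach spaces, and $A$ generates a $C_0$-semigroup $T(t)$ on $Z$. Except in Theorem~\ref{t4}, $B:U\to Z$ is a bounded linear operator.

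The main theorem of \cite{SSH} uses $\eta>1/2$, a differentiable semigroup, nonexpansive impulses and a range condition. It also uses smallness inequalities that involve $h$, the impulses and the lengths of all the intervals. Our main result replaces these assumptions by a growth condition on $h$ and the following condition on $(A,B)$:
\begin{quote}
\emph{no nonzero subspace $N\subset D(A^*)\cap\ker B^*$ is mapped by $A^*$ into the weak$^*$ closure of $N$.}
\end{quote}
This holds, for instance, under the infinite-dimensional Kalman condition that the vectors $A^kBv$ span a dense subspace (cf.\ \cite{trig}). Let $h$ be globally Lipschitz in the state and let the impulses be continuous in time. We prove the following.
\begin{itemize}
\item Under the above condition, \eqref{sys} is approximately controllable whenever $h$ grows sublinearly, whatever its Lipschitz constant. Sublinearity is needed only modulo the closure of the range of $B$. Paths can also be tracked, and finitely many coordinates of the target can be attained exactly (Theorem~\ref{t2}).
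\item If $Z$ is reflexive, the condition is necessary for the tracking property. It is also necessary for approximate controllability of the $c_0$-sum of countably many copies of $(A,B)$ under all sublinear Lipschitz nonlinearities (Theorem~\ref{t3}). In particular, it cannot be weakened to approximate controllability of the linear part (Example~\ref{e3}).
\item Under the range condition of \cite{SSH}, where $h$ may grow linearly, a single smallness inequality for $h$ on the last interval suffices. This holds for every $\eta$, every semigroup and impulses of any size (Theorem~\ref{t4}).
\end{itemize}
To our knowledge the first two results are new even without impulses. In Example~\ref{e1} one scalar control copes with every sublinear Lipschitz nonlinearity, although linear perturbations of arbitrarily small norm destroy controllability. No criterion that tolerates all small linear perturbations can apply to that example.

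The idea of enlarging the set of control directions by large, fast controls comes from geometric control theory \cite{JK,AS} and is related to almost invariant subspaces \cite{willems}; see \cite{RT} for recent work on tracking. Riesz products are classical \cite{zygmund}. Exact control of finite-dimensional projections appears in \cite{zuazua}. The new steps here are a density theorem for linear trajectories in a non-locally convex metric, proved with Riesz products, and a converse estimate.

Section~\ref{s2} collects preliminaries. Sections~\ref{s3} and \ref{s4} define the mild solution and prove its existence. Section~\ref{s5} contains the controllability results, Section~\ref{s6} the examples, and Section~\ref{s7} concluding remarks.

\section{Preliminary facts}\label{s2}

Throughout, $q$ is a fixed exponent with $1/\eta<q<\infty$, and controls belong to $L^q([0,a];U)$. For $\beta>0$ put $g_\beta(t)=t^{\beta-1}/\Gamma(\beta)$.

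\begin{definition}
The Riemann--Liouville integral and derivative are
\[
{}_{p}I_t^\beta f(t)=\int_p^t g_\beta(t-s)f(s)\,ds,\qquad {}_pD_t^\eta f=\frac{d}{dt}\,{}_pI_t^{1-\eta}f .
\]
For $p=0$ we write $I^\beta$ and $D^\eta$. The Mittag-Leffler functions are $E_{\eta,\beta}(x)=\sum_{k\ge0}x^k/\Gamma(k\eta+\beta)$ and $E_\eta=E_{\eta,1}$.
\end{definition}

Let $\|T(t)\|\le M_0e^{\gamma t}$ with $\gamma\ge0$. Let $\xi_\eta$ be the Wright probability density on $(0,\infty)$, whose $k$-th moment is $k!/\Gamma(1+k\eta)$. Set
\[
T_\eta(t)=\eta\int_0^\infty\theta\,\xi_\eta(\theta)\,T(t^\eta\theta)\,d\theta,\qquad K(t)=t^{\eta-1}T_\eta(t).
\]
We use the following standard facts on subordination (see \cite{bazh,ZJ}). The family $K(t)$ is strongly continuous for $t>0$ and satisfies $\|K(t)\|\le M_0t^{\eta-1}E_{\eta,\eta}(\gamma t^\eta)$. In the complexification of $Z$,
\begin{equation}\label{lap}
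\int_0^\infty e^{-\lambda t}K(t)x\,dt=(\lambda^\eta-A)^{-1}x\qquad\text{for large }\operatorname{Re}\lambda .
\end{equation}
With $M=\Gamma(\eta)\sup_{0\le t\le a}\|T_\eta(t)\|$ we have $\|K*f\|\le M I^\eta\|f\|$ pointwise on $(0,a]$, where $*$ denotes convolution on the half-line.

For $0<\tau\le a$, let $X=X_\tau$ be the Banach space of continuous $w:(0,\tau]\to Z$ with finite norm $\sup_t t^{1-\eta}\|w(t)\|$. A strongly measurable $f:(0,\tau)\to Z$ is called \emph{admissible} if $\|f(s)\|\le cs^{-\beta}+f_0(s)$ for some $c\ge0$, $\beta<1$ and $f_0\in L^q(0,\tau)$.

\begin{lemma}\label{l1}
If $f$ is admissible, then $w=K*f$ belongs to $X$. For every $x^*\in D(A^*)$,
\begin{equation}\label{weak}
\langle w,x^*\rangle=I^\eta\big(\langle w,A^*x^*\rangle+\langle f,x^*\rangle\big)\qquad\text{on }(0,\tau].
\end{equation}
\end{lemma}

\begin{proof}
H\"older's inequality gives $\|w(t)\|\le C(1+t^{\eta-\beta})$. If $f\in L^q$, approximation by continuous functions shows that $w$ is continuous. In general $f1_{[\delta,\tau]}\in L^q$ for each $\delta>0$, and $K*(f1_{(0,\delta)})$ is continuous on $(\delta,\tau]$ by dominated convergence. Hence $w\in X$.

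Extend $f$ by zero. By \eqref{lap}, the two sides of \eqref{weak} have the same Laplace transform. Both are continuous on $(0,\tau]$, so they agree there.
\end{proof}

\begin{definition}
A \emph{gauge} is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(\rho)\le L\rho$ for some $L$. It is \emph{sublinear} if $\omega(\rho)/\rho\to0$ as $\rho\to\infty$.
\end{definition}

Gauges are subadditive and Lipschitz. On $(0,\tau)$ we use the finite measure $d\mu(s)=g_\eta(\tau-s)\,ds$, so that $\int f\,d\mu=(I^\eta f)(\tau)$. For $w\in X$ put
\[
[w]_\omega=\|w(\tau)\|+\int\omega(\|w\|)\,d\mu,\qquad [w]=\|w(\tau)\|+\int\|w\|\,d\mu .
\]
Then $[\,\cdot\,]$ is a norm, $[\,\cdot\,]_\omega$ satisfies the triangle inequality, and
\[
[cw]_\omega\le\max(1,|c|)\,[w]_\omega,\qquad [w]_\omega\le\max(1,L)\,[w].
\]
Since $g_{2\eta}\le Cg_\eta$ on $(0,\tau]$, every admissible $f$ satisfies
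\begin{equation}\label{conv}
[K*f]\le C\int\|f\|\,d\mu .
\end{equation}

Let $\mathcal S$ be the space of real $C^\infty$ functions on $[0,\tau]$ that vanish near $0$. For $\chi\in\mathcal S$ we have $D^\eta\chi=I^{1-\eta}\chi'\in\mathcal S$. For a vector space $V$, we denote by $\mathcal S\otimes V$ the space of finite sums $\sum\chi_iv_i$ with $\chi_i\in\mathcal S$ and $v_i\in V$.

\begin{remark}\label{r1}
The space $\mathcal S\otimes Z$ is dense in $X$ for $[\,\cdot\,]$. Indeed, given $w$, take $\chi\in\mathcal S$ with $\chi(\tau)=1$ and approximate $w-\chi w(\tau)$ in $L^1(\mu;Z)$ by elements of $C_c^\infty(0,\tau)\otimes Z$.
\end{remark}

\section{Construction of mild solution}\label{s3}

We use the notion of solution from \cite{SSH}. Put $\tau_r=t_{r+1}-p_r$. Let $PC_{1-\eta}$ consist of the functions $z:(0,a]\to Z$ that are bounded and continuous on each $(t_r,p_r]$ and satisfy $z(p_r+\cdot)\in X_{\tau_r}$ for each $r$. For $t\in(p_r,t_{r+1}]$, splitting the defining integral at $p_r$ gives ${}_0D_t^\eta z={}_{p_r}D_t^\eta z-\phi_r$, where
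\[
\phi_r(t)=\frac{\eta}{\Gamma(1-\eta)}\int_0^{p_r}\frac{z(s)}{(t-s)^{1+\eta}}\,ds,\qquad \phi_0=0 .
\]

\begin{definition}
A function $z\in PC_{1-\eta}$ is a \emph{mild solution} of \eqref{sys} if $z(t)=\psi_r(t,z(t_r))$ on each $(t_r,p_r]$ and
\begin{equation}\label{mild}
z(t)=K(t-p_r)y_r+\int_{p_r}^tK(t-s)\big[Bu(s)+h(s,z(s))+\phi_r(s)\big]\,ds
\end{equation}
on each $(p_r,t_{r+1}]$. Here $y_0=z_0$, and $y_r=\psi_r(p_r,z(t_r))$ for $r\ge1$.
\end{definition}

When working on $(p_r,t_{r+1}]$ we translate this interval to $(0,\tau]$ with $\tau=\tau_r$, and write $h(z)$ for $s\mapsto h(p_r+s,z(s))$. Then \eqref{mild} becomes
\begin{equation}\label{red}
z=v_r+K*Bu+K*h(z),\qquad v_r=K(\cdot)y_r+K*\phi_r(p_r+\cdot).
\end{equation}
The term $v_r$ depends only on $z_0$ and on the solution up to time $p_r$.

\begin{definition}
System \eqref{sys} is \emph{approximately controllable} if the final states $z(a)$ of its mild solutions are dense in $Z$.

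Let $\omega$ be a gauge. The system is \emph{$\omega$-trackable} if for every $\zeta\in C([0,a];Z)$, every $\epsilon>0$ and every bounded finite-rank projection $\Pi$ on $Z$, some control gives
\begin{gather*}
\|z(t_{r+1})-\zeta(t_{r+1})\|+\int_{p_r}^{t_{r+1}}g_\eta(t_{r+1}-s)\,\omega(\|z(s)-\zeta(s)\|)\,ds<\epsilon,\\
\Pi z(t_{r+1})=\Pi\zeta(t_{r+1}),
\end{gather*}
for all $r=0,\dots,m$.
\end{definition}

Trackability for any one gauge implies approximate controllability.

\section{Existence of mild solution}\label{s4}

We assume the following.
\begin{itemize}
\item[(H1)] The map $h$ is strongly measurable in $t$, $h(\cdot,0)\in L^q([0,a];Z)$, and there is $\kappa\ge0$ with $\|h(t,x)-h(t,y)\|\le\kappa\|x-y\|$ for all $t,x,y$.
\item[(H2)] For each $x\in Z$ and each $r$, the map $\psi_r(\cdot,x)$ is continuous on $[t_r,p_r]$.
\end{itemize}

\begin{lemma}\label{l2}
Assume (H1). For each $v\in X$, the equation $z=v+K*h(z)$ has a unique solution $z=Sv$ in $X$. Moreover $[Sv-S\tilde v]\le C[v-\tilde v]$, where $C$ depends only on $M,\kappa,\eta,\tau$.
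\end{lemma}

\begin{proof}
By Lemma~\ref{l1}, the map $z\mapsto v+K*h(z)$ sends $X$ into $X$. Since $I^{k\eta}g_\eta=g_{(k+1)\eta}$, its $k$-th iterate has Lipschitz constant at most $(M\kappa\tau^\eta)^k\Gamma(\eta)/\Gamma((k+1)\eta)$. This is less than $1$ for large $k$, so there is a unique fixed point.

The functions $d=\|Sv-S\tilde v\|$ and $b=\|v-\tilde v\|$ satisfy $d\le b+M\kappa I^\eta d$. Iteration gives
\[
d\le b+\sum_{k\ge1}(M\kappa)^kI^{k\eta}b\le b+CI^\eta b .
\]
Evaluating this at $\tau$ and integrating it against $\mu$ proves the estimate.
\end{proof}

\begin{theorem}\label{t1}
Under (H1) and (H2), system \eqref{sys} has a unique mild solution for every control.
\end{theorem}

\begin{proof}
We have $v_0\in X$, so Lemma~\ref{l2} determines $z$ on $(0,t_1]$. Suppose $z$ is determined on $(0,t_r]$. The impulse condition determines it on $(t_r,p_r]$, where it is bounded and continuous. As $z$ is integrable on $(0,t_r]$, the function $\phi_r$ is continuous on $(p_r,t_{r+1}]$ and $\|\phi_r(t)\|\le C(t-p_r)^{-\eta}$. Thus $v_r\in X$ by Lemma~\ref{l1}, and \eqref{red} has the unique solution $S(v_r+K*Bu)$.
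\end{proof}

\section{Controllability Results}\label{s5}

For a subspace $N\subset Z^*$, write ${}^\perp N=\{x\in Z:\langle x,x^*\rangle=0\text{ for all }x^*\in N\}$. Recall that $({}^\perp N)^\perp$ is the weak$^*$ closure of $N$. We define
\[
N_B=D(A^*)\cap\ker B^*,\qquad Y_B={}^\perp N_B,\qquad |x|_B=\operatorname{dist}(x,Y_B).
\]
The closed subspace $Y_B$ contains the range of $B$. The assumptions for controllability are these.
\begin{itemize}
\item[(H3)] $|h(t,x)-h(t,0)|_B/\|x\|\to0$ as $\|x\|\to\infty$, uniformly in $t$.
\item[(H4)] If $N\subset N_B$ is a linear subspace and $A^*N\subset({}^\perp N)^\perp$, then $N=\{0\}$.
\end{itemize}
We call $h$ \emph{sublinear} if (H3) holds with $\|\cdot\|$ in place of $|\cdot|_B$. This implies (H3).

\begin{proposition}\label{p1}
Assumption (H4) holds in each of the following cases.
\begin{itemize}
\item[(i)] $N_B=\{0\}$, for instance when $B$ has dense range. In this case (H3) holds for every $h$.
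\item[(ii)] The vectors $A^kBv$, where $k\ge0$ and $Bv\in D(A^k)$, span a dense subspace of $Z$.
\item[(iii)] The linear system ($m=0$, $h=0$, $z_0=0$) is approximately controllable, and either $A$ is bounded or $\dim N_B<\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
Case (i) is immediate. Let $N\subset N_B$ satisfy $A^*N\subset({}^\perp N)^\perp$.

(ii) If $y\in{}^\perp N\cap D(A)$ and $x^*\in N$, then $\langle Ay,x^*\rangle=\langle y,A^*x^*\rangle=0$. Hence ${}^\perp N$ contains all the vectors $A^kBv$, and $N=\{0\}$.

(iii) In both cases $N'=({}^\perp N)^\perp$ lies in $N_B$, and $A^*$ maps $N'$ boundedly into itself. For $x^*\in N'$ and $w=K*Bu$, repeated use of \eqref{weak} gives $\langle w,x^*\rangle=I^{k\eta}\langle w,(A^*)^kx^*\rangle$. The right side tends to $0$ as $k\to\infty$. So $x^*$ annihilates a dense set, and $x^*=0$.
\end{proof}

\subsection{Density of linear trajectories}

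For $\chi\in\mathcal S$ and $y\in Z$, define a continuous function on $[0,\tau]$ by
\begin{equation}\label{P}
P_\chi y=K*\big((D^\eta\chi)y\big)-\chi y .
\end{equation}
It plays the role of the response to the forcing $\chi Ay$, even when $y\notin D(A)$.

\begin{lemma}\label{l3}
Let $\chi\in\mathcal S$.
\begin{itemize}
\item[(i)] If $y\in D(A)$, then $P_\chi y=K*(\chi Ay)$.
\item[(ii)] For every $y\in Z$, $\|P_{\chi\cos(n\,\cdot)}\,y\|_\infty\to0$ as the real parameter $n$ tends to $\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Extend $\chi$ to an element of $C_c^\infty(0,\infty)$. This does not change \eqref{P} on $[0,\tau]$. By \eqref{lap}, the Laplace transform of $P_\chi y$ is $\hat\chi(\lambda)Q(\lambda)y$, where
\[
Q(\lambda)=\lambda^\eta(\lambda^\eta-A)^{-1}-\mathrm{Id}.
\]
For $y\in D(A)$ we have $Q(\lambda)y=(\lambda^\eta-A)^{-1}Ay$, which proves (i).

Fix a large $\sigma$. On the line $\operatorname{Re}\lambda=\sigma$ we have $\operatorname{Re}\lambda^\eta\ge|\lambda|^\eta\cos(\eta\pi/2)>2\gamma$, so
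\[
\|(\lambda^\eta-A)^{-1}\|\le \frac{M_0}{\operatorname{Re}\lambda^\eta-\gamma}\le C|\lambda|^{-\eta}.
\]
Thus $Q$ is bounded on this line. Also $Q(\lambda)y\to0$ as $|\lambda|\to\infty$ along it, first for $y\in D(A)$ and then, by density, for all $y$.

The transform of $\chi\cos(n\,\cdot)$ is $\frac12(\hat\chi(\lambda-in)+\hat\chi(\lambda+in))$. Fourier inversion therefore gives
\[
\|P_{\chi\cos(n\,\cdot)}\,y\|_\infty\le\frac{e^{\sigma\tau}}{4\pi}\sum_\pm\int_{\mathbb R}|\hat\chi(\sigma+is)|\,\|Q(\sigma+i(s\pm n))y\|\,ds .
\]
Since $\hat\chi(\sigma+i\,\cdot)$ is integrable, dominated convergence proves (ii).
\end{proof}

The next lemma concentrates $\chi$ on a small set while hardly changing $P_\chi y$.

\begin{lemma}\label{l4}
Let $\omega$ be a sublinear gauge, $\chi\in\mathcal S$, $y\in Z$ and $\epsilon>0$. There is $\tilde\chi\in\mathcal S$ with
\[
\|P_{\tilde\chi}y-P_\chi y\|_\infty<\epsilon\qquad\text{and}\qquad[\tilde\chi y]_\omega<\epsilon .
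\]
\end{lemma}

\begin{proof}
We use Fej\'er's lemma \cite{zygmund}: if $F$ is continuous and periodic with mean $\bar F$, and $f\in L^1(0,\tau)$, then $\int_0^\tau f(s)F(ns)\,ds\to\bar F\int_0^\tau f(s)\,ds$ as $n\to\infty$. The mean of $1+\cos s$ is $1$. The mean of $\sqrt{1+\cos s}$ is $2\sqrt2/\pi<0.91$.

Define Riesz products by $\chi_0=\chi$ and $\chi_j(s)=\chi_{j-1}(s)(1+\cos n_js)$. By Lemma~\ref{l3}(ii) and Fej\'er's lemma, we can choose the $n_j$ successively, as large odd multiples of $\pi/\tau$, so that
\begin{gather*}
\|P_{\chi_j}y-P_{\chi_{j-1}}y\|_\infty<2^{-j}\epsilon,\\
\int|\chi_j|\,d\mu\le\int|\chi_{j-1}|\,d\mu+2^{-j},\qquad
\int|\chi_j|^{1/2}d\mu\le0.95\int|\chi_{j-1}|^{1/2}d\mu .
\end{gather*}
For all $j\ge1$ we then have $\|P_{\chi_j}y-P_\chi y\|_\infty<\epsilon$ and $\chi_j(\tau)=0$.

For each $\delta>0$ there is $C_\delta$ with $\omega(\rho\|y\|)\le\delta\rho+C_\delta\sqrt\rho$ for all $\rho\ge0$. Hence
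\[
\limsup_{j\to\infty}\,[\chi_jy]_\omega\le\delta\Big(1+\int|\chi|\,d\mu\Big).
\]
As $\delta$ is arbitrary, $\tilde\chi=\chi_j$ works for large $j$.
\end{proof}

Let $\mathcal L=\{K*Bu:u\in\mathcal S\otimes U\}$.

\begin{lemma}\label{l5}
\leavevmode
\begin{itemize}
\item[(i)] If $F\in\mathcal S\otimes Y_B$, then $K*F$ lies in the closure of $\mathcal L$ for $[\,\cdot\,]$.
\item[(ii)] If (H4) holds and $\omega$ is a sublinear gauge, then $\mathcal L$ is dense in $X$ for $[\,\cdot\,]_\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
First let $\omega$ be any gauge, and let $\mathcal M$ be the closure of $\mathcal L$ in $X$ for $[\,\cdot\,]_\omega$. It is a linear space that is closed under uniform limits. Hence
\[
G=\{(x,y)\in Z\times Z:\ K*(\chi x)+P_\chi y\in\mathcal M\ \text{ for all }\chi\in\mathcal S\}
\]
is a closed subspace of $Z\times Z$. It contains $(Bv,0)$ for $v\in U$. By Lemma~\ref{l3}(i) it contains $(Ay,-y)$ for $y\in D(A)$. So every $(x^*,y^*)\in G^\perp$ satisfies $x^*\in N_B$ and $y^*=A^*x^*$. That is,
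\[
G^\perp=\{(x^*,A^*x^*):x^*\in N\}\qquad\text{for some subspace }N\subset N_B .
\]
By the Hahn--Banach theorem, $(y,0)\in G$ if and only if $y\in{}^\perp N$. Since $Y_B\subset{}^\perp N$, the choice $\omega(\rho)=\rho$ proves (i).

Now let $\omega$ be sublinear and $y\in{}^\perp N$. Since $(y,0)\in G$, every $\tilde\chi\in\mathcal S$ satisfies
\[
P_{\tilde\chi}y+\tilde\chi y=K*\big((D^\eta\tilde\chi)y\big)\in\mathcal M .
\]
By Lemma~\ref{l4}, each $P_\chi y$ is a $[\,\cdot\,]_\omega$-limit of such functions. Thus $(0,y)\in G$, and so $\langle y,A^*x^*\rangle=0$ for all $x^*\in N$. We have shown that $A^*N\subset({}^\perp N)^\perp$.

By (H4), $N=\{0\}$, and hence $G=Z\times Z$. Then \eqref{P} shows that $\chi y\in\mathcal M$ for all $\chi\in\mathcal S$ and $y\in Z$. Remark~\ref{r1} gives $\mathcal M=X$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{t2}
Assume (H1)--(H4). Then system \eqref{sys} is $\omega$-trackable for every sublinear gauge $\omega$, with controls that are smooth on each $[p_r,t_{r+1}]$. In particular, it is approximately controllable.
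\end{theorem}

\begin{proof}
We set $u=0$ on the impulse intervals and choose it on the intervals $(p_r,t_{r+1}]$ one after another. A later choice does not affect the earlier part of the solution. By \eqref{red}, it is enough to prove the following claim. Given $v\in X$, $\zeta\in C([0,\tau];Z)$, $\Pi$ and $\epsilon>0$, there is $u\in\mathcal S\otimes U$ such that $z=S(v+K*Bu)$ satisfies
\[
[z-\zeta]_\omega<\epsilon,\qquad \Pi z(\tau)=\Pi\zeta(\tau).
\]

\emph{Step 1: a gauge adapted to $h$.}
By (H1), (H3) and the boundedness of $\zeta$, for every $\alpha>0$ there is $C_\alpha\ge0$ such that $|h(t,\zeta(t)+x)-h(t,\zeta(t))|_B\le\alpha\|x\|+C_\alpha$ for all $t$ and $x$. Put
\[
\omega_1(\rho)=\min\Big\{\kappa\rho,\ \inf_{\alpha>0}(\alpha\rho+C_\alpha)\Big\}.
\]
This is a sublinear gauge, and
\begin{equation}\label{om1}
|h(t,\zeta(t)+x)-h(t,\zeta(t))|_B\le\omega_1(\|x\|).
\end{equation}
Let $\tilde\omega=\omega+\omega_1$.

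\emph{Step 2: linear approximation.}
Put $\bar w=\zeta-v-K*h(\zeta)\in X$. Let $b_1,\dots,b_d$ be a basis of $\Pi Z$, and let $\mathcal B$ be the closed unit ball of $\Pi Z$. Fix $\delta>0$. Below, $C$ denotes constants independent of $\delta$ and of $\xi\in\mathcal B$.

Choose $\theta\in\mathcal S$ with $\theta(\tau)=1$ and $\int|\theta|\,d\mu$ small. By Lemma~\ref{l5}(ii), choose $u^0,\dots,u^d\in\mathcal S\otimes U$ such that $[K*Bu^0-\bar w]_{\tilde\omega}$ and $[K*Bu^i-\theta b_i]_{\tilde\omega}$, $1\le i\le d$, are small. For $\xi=\sum\xi_ib_i\in\mathcal B$ set
\[
u_\xi=u^0+\sum_i\xi_iu^i,\qquad e_\xi=K*Bu_\xi-\bar w .
\]
The coordinates $\xi_i$ are bounded on $\mathcal B$, so $[e_\xi-\theta\xi]_{\tilde\omega}$ is small uniformly in $\xi$. The choices can therefore be made so that
\begin{equation}\label{st2}
\|e_\xi(\tau)-\xi\|+\int\tilde\omega(\|e_\xi\|)\,d\mu<\delta\qquad(\xi\in\mathcal B).
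\end{equation}

\emph{Step 3: compensation of the nonlinearity.}
Let $F_\xi=h(\zeta+e_\xi)-h(\zeta)$. This function is admissible, and it depends continuously on $\xi$ in $L^1(\mu;Z)$. By \eqref{om1} and \eqref{st2}, $\int|F_\xi|_B\,d\mu<\delta$.

Approximate $F_\xi$ by a simple function, replace each value by a nearly closest point of $Y_B$, and smooth the indicator functions. This gives $F'\in\mathcal S\otimes Y_B$ with $\int\|F_\xi-F'\|\,d\mu<\delta$. By Lemma~\ref{l5}(i) and \eqref{conv}, there is $u'\in\mathcal S\otimes U$ with
\begin{equation}\label{st3}
[K*(Bu'+F_\xi)]<C\delta .
\end{equation}
For fixed $u'$ this inequality is an open condition on $\xi$. For fixed $\xi$ it is a convex condition on $u'$. A finite partition of unity on $\mathcal B$ thus yields a continuous map $\xi\mapsto u'_\xi$, with values in a finite-dimensional subspace of $\mathcal S\otimes U$, such that \eqref{st3} holds with $u'=u'_\xi$ for all $\xi$.

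The definitions of $\bar w$, $e_\xi$ and $F_\xi$ give
\[
\zeta+e_\xi=v+K*Bu_\xi-K*F_\xi+K*h(\zeta+e_\xi).
\]
In other words, $\zeta+e_\xi=S(v+K*Bu_\xi-K*F_\xi)$. Let $z_\xi=S(v+K*B(u_\xi+u'_\xi))$. Lemma~\ref{l2} and \eqref{st3} give $[z_\xi-\zeta-e_\xi]\le C\delta$. Together with \eqref{st2}, this yields
\begin{equation}\label{st4}
\|z_\xi(\tau)-\zeta(\tau)-\xi\|+\int\omega(\|z_\xi-\zeta\|)\,d\mu\le C\delta .
\end{equation}

\emph{Step 4: choice of $\xi$.}
The map $\xi\mapsto\xi-\Pi(z_\xi(\tau)-\zeta(\tau))$ is continuous by Lemma~\ref{l2}. By \eqref{st4}, its values have norm at most $C\|\Pi\|\delta$. For small $\delta$ it maps $\mathcal B$ into itself, so Brouwer's theorem gives a fixed point $\xi$. Then $\Pi z_\xi(\tau)=\Pi\zeta(\tau)$ and $\|\xi\|\le C\|\Pi\|\delta$. Hence $[z_\xi-\zeta]_\omega\le C(1+\|\Pi\|)\delta$, which is less than $\epsilon$ for small $\delta$.
\end{proof}

\begin{corollary}\label{c1}
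All systems \eqref{sys} with given $A$ and $B$ that satisfy (H1) and (H2) are approximately controllable if and only if $D(A^*)\cap\ker B^*=\{0\}$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{t2} and Proposition~\ref{p1}(i). Conversely, let $x^*\in N_B$ and $e\in Z$ satisfy $\langle e,x^*\rangle=1$. Take $m=0$, $z_0=0$, any $\lambda\in\mathbb R$, and
\begin{equation}\label{bad}
h(t,x)=-\langle x,(A^*+\lambda)x^*\rangle\,e .
\end{equation}
By \eqref{weak}, every solution satisfies $\langle z,x^*\rangle=-\lambda I^\eta\langle z,x^*\rangle$. Iteration gives $\langle z,x^*\rangle=0$, so the final states are not dense.
\end{proof}

\subsection{Necessity of (H4)}

\begin{lemma}\label{l6}
Let $N\subset N_B$ be a subspace with $A^*N\subset\overline N$ (norm closure). Let $y^*\in\overline N$ and $\delta>0$. There is a sublinear gauge $\omega$ with the following property: if $f$ is admissible, $w=K*f$ and $\int\omega(\|w\|)\,d\mu\le1$, then
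\[
\int|\langle w,y^*\rangle|\,d\mu\le\delta\Big(1+\int|f|_B\,d\mu\Big).
\]
\end{lemma}

\begin{proof}
We may assume $\|y^*\|\le1$ and $\delta\le1/2$. We construct finite subsets $\Lambda_j$ of the closed unit ball of $\overline N$, starting with $\Lambda_0=\{y^*\}$. Write each $x^*\in\Lambda_j$ as
\[
x^*=x_1^*+\tfrac\delta2x_2^*,\qquad x_1^*\in N,\quad\|x_2^*\|\le1 .
\]
Let $C_j\ge1$ bound the finitely many numbers $\|x_1^*\|$ and $\|A^*x_1^*\|$. Let $\Lambda_{j+1}$ consist of all the functionals $x_2^*$ and $C_j^{-1}A^*x_1^*$.

Put $w_j(s)=\max_{x^*\in\Lambda_j}|\langle w(s),x^*\rangle|$, so that $w_j\le\|w\|$. Since $x_1^*$ annihilates $Y_B$, identity \eqref{weak} gives
\begin{equation}\label{rec}
w_j\le\tfrac\delta2w_{j+1}+C_jI^\eta\big(w_{j+1}+|f|_B\big).
\end{equation}

For $0<s<t<\tau$, one of $t-s$ and $\tau-t$ is at least $(\tau-s)/2$. Hence
\[
g_\eta(t-s)g_\eta(\tau-t)\le2g_\eta(\tau-s)\big(g_\eta(t-s)+g_\eta(\tau-t)\big).
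\]
Let $J\subset(0,\tau)$ have Lebesgue measure $|J|$, and let $\varphi\ge0$ be measurable. As $g_\eta$ is decreasing, Fubini's theorem gives
\begin{equation}\label{ui}
\int_JI^\eta\varphi\,d\mu\le\frac{4|J|^\eta}{\Gamma(1+\eta)}\int\varphi\,d\mu .
\end{equation}
Since $|J|\le\mu(J)/g_\eta(\tau)$, we can choose $R_j>0$ so large that
\[
\mu(J)\le\frac{\delta^{1-j}}{R_j}\quad\text{implies}\quad\frac{4C_j|J|^\eta}{\Gamma(1+\eta)}\le\frac\delta2 .
\]
Define
\[
\omega(\rho)=\sum_{j\ge0}\delta^{j-1}\min(\rho,R_j).
\]
This is a gauge, it is sublinear by dominated convergence, and it does not depend on $f$.

Suppose $\int\omega(\|w\|)\,d\mu\le1$. Then the set $J_j=\{\|w\|>R_j\}$ satisfies $\mu(J_j)\le\delta^{1-j}/R_j$. Outside $J_j$ we have $w_j\le\min(\|w\|,R_j)$. On $J_j$ we apply \eqref{rec} and \eqref{ui}. This gives
\[
\int w_j\,d\mu\le\int\min(\|w\|,R_j)\,d\mu+\delta\int w_{j+1}\,d\mu+\frac\delta2\int|f|_B\,d\mu .
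\]
The integrals $\int w_j\,d\mu$ are bounded by $\int\|w\|\,d\mu<\infty$. We may therefore iterate, and we obtain
\[
\int w_0\,d\mu\le\delta\int\omega(\|w\|)\,d\mu+\frac{\delta}{2(1-\delta)}\int|f|_B\,d\mu .
\]
Since $\delta\le1/2$, this proves the lemma.
\end{proof}

Let $c_0(Z)$ be the space of null sequences in $Z$ with the supremum norm. Let $\mathbf A$ be the generator of the semigroup $(x_n)\mapsto(T(t)x_n)$ on $c_0(Z)$. Define $\mathbf B:c_0(U)\to c_0(Z)$ by $\mathbf B(u_n)=(Bu_n)$. This pair describes countably many copies of $(A,B)$, each with its own control.

\begin{theorem}\label{t3}
Let $Z$ be reflexive. The following statements are equivalent.
\begin{itemize}
\item[(i)] The pair $(A,B)$ satisfies (H4).
\item[(ii)] Some system \eqref{sys} with operators $A,B$ that satisfies (H1)--(H3) is $\omega$-trackable for every sublinear gauge $\omega$.
\item[(iii)] Every system \eqref{sys} with operators $\mathbf A,\mathbf B$ and $m\ge0$ that satisfies (H1) and (H2) and has a sublinear nonlinearity is approximately controllable.
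\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) follows from Theorem~\ref{t2}.

(i)$\Rightarrow$(iii). By Theorem~\ref{t2}, it suffices to check (H4) for $(\mathbf A,\mathbf B)$. Let $\mathbf N\subset N_{\mathbf B}$ be a subspace that $\mathbf A^*$ maps into its weak$^*$ closure. Let $\iota_n:Z\to c_0(Z)$ be the $n$-th embedding. Its adjoint is weak$^*$ continuous, maps $N_{\mathbf B}$ into $N_B$, and satisfies $A^*\iota_n^*=\iota_n^*\mathbf A^*$ on $D(\mathbf A^*)$. Hence (H4) gives $\iota_n^*\mathbf N=\{0\}$ for all $n$, and so $\mathbf N=\{0\}$.

Now suppose that (H4) fails for a subspace $N\ne\{0\}$. By reflexivity, $A^*N\subset\overline N$. Choose $x^*\in N$ and $e\in Z$ with $\|e\|=1$ and $\langle e,x^*\rangle=1$. We work on the first interval, so $\tau=t_1$. Let $\omega_0$ be the gauge given by Lemma~\ref{l6} for $y^*=A^*x^*$ and $\delta=1/4$. By \eqref{weak}, every $w=K*f$ with $f$ admissible and $\int\omega_0(\|w\|)\,d\mu\le1$ satisfies
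\begin{equation}\label{obs}
\Big|\langle w(\tau),x^*\rangle-\int\langle f,x^*\rangle\,d\mu\Big|\le\frac14\Big(1+\int|f|_B\,d\mu\Big).
\end{equation}

\emph{Statement (ii) fails.}
Consider any system satisfying (H1)--(H3). Take $\omega_1$ as in \eqref{om1} with $\zeta=0$, and put $\omega=\omega_0+\omega_1$. On $(0,\tau]$ we have $z=v_0+w$, where $w=K*f$ and $f=Bu+h(z)$.

Suppose the system is $\omega$-trackable. For $n\in\mathbb N$, track a continuous path that is close to $v_0$ in $L^1(\mu;Z)$ and equals $v_0(\tau)+ne$ at $\tau$. This gives a control with
\[
\int\omega(\|w\|)\,d\mu\le1,\qquad\|w(\tau)-ne\|\le1 .
\]
Since $|f|_B\le\|h(\cdot,0)\|+\omega_1(\|v_0\|)+\omega_1(\|w\|)$, the integral $\int|f|_B\,d\mu$ is bounded independently of $n$. Also $|\langle f,x^*\rangle|\le\|x^*\|\,|f|_B$. So \eqref{obs} bounds $\langle w(\tau),x^*\rangle$ independently of $n$. This contradicts $\langle w(\tau),x^*\rangle\ge n-\|x^*\|$.

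\emph{Statement (iii) fails.}
Take $m=0$, so that $\tau=a$, and take zero initial datum. Define $\mathbf h:c_0(Z)\to c_0(Z)$ by
\[
\mathbf h(x)_1=\frac{e}{\mu((0,a))},\qquad \mathbf h(x)_{n+1}=\omega_0(\|x_n\|)\,e\quad(n\ge1).
\]
This map is Lipschitz and sublinear. For any control, the components of the solution satisfy $z_n=K*f_n$ with $f_n=Bu_n+\mathbf h(z)_n$.

Put $\beta_0=1$ and $\beta_n=\int\omega_0(\|z_n\|)\,d\mu$ for $n\ge1$. Then
\[
\int\langle f_n,x^*\rangle\,d\mu=\beta_{n-1},\qquad\int|f_n|_B\,d\mu\le\beta_{n-1}.
\]
By dominated convergence, $\beta_n\to0$. Let $n$ be the first index with $\beta_n<1$. Then $\beta_{n-1}\ge1$, and \eqref{obs} gives
\[
\langle z_n(a),x^*\rangle\ge\tfrac34\beta_{n-1}-\tfrac14\ge\tfrac12 .
\]
Thus $\|z(a)\|\ge1/(2\|x^*\|)$ for every control, and the system is not approximately controllable.
\end{proof}

\subsection{Nonlinearities of linear growth}

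We now return to the range condition of \cite{SSH}. In this subsection $B$ may be any linear map $L^q([0,a];U)\to L^q([0,a];Z)$ such that $Bu$ vanishes on $(0,p_m)$ whenever $u$ does. Theorem~\ref{t1} holds with the same proof. We work on the last interval, with $\tau=a-p_m$, and put $\mathbb Ff=(K*f)(\tau)$.
\begin{itemize}
\item[(H5)] There is $\aleph>0$ such that, for every $\vartheta\in L^q([0,\tau];Z)$ and $\epsilon>0$, some control $u$ supported in the last interval satisfies $\|\mathbb F(\vartheta-Bu)\|\le\epsilon$ and $\|Bu\|_{L^q}\le\aleph\|\vartheta\|_{L^q}$.
\end{itemize}
Let $\Theta=E_\eta(M\kappa\tau^\eta)-1$. If $h(t,\cdot)$ has Lipschitz constant $\tilde\kappa(t-p_m)^{1-\eta}$ for $t\in(p_m,a]$, as in \cite{SSH}, one may instead take
\begin{equation}\label{theta}
\Theta=\tilde\kappa\,\tau^{1/q}\varrho\,E_\eta(M\tilde\kappa\tau),\qquad
\varrho=\frac{M}{\Gamma(\eta)}\Big(\frac{q-1}{q\eta-1}\Big)^{1-1/q}\tau^{1-1/q}.
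\end{equation}

\begin{theorem}\label{t4}
Assume (H1), (H2), (H5) and $\aleph\Theta<1$. Then system \eqref{sys} is approximately controllable.
\end{theorem}

\begin{proof}
We use the iteration of \cite{zhou83,LL,SSH} on the last interval only. Take $u=0$ on $(0,p_m)$, which fixes $v_m$. For $f\in L^q$, put $z^f=S(v_m+K*f)$ and $H(f)=h(z^f)-h(z^0)$. Then
\[
z^f(\tau)=z^0(\tau)+\mathbb F(f+H(f)).
\]

The function $d=\|H(f)-H(\tilde f)\|$ satisfies $d\le M\kappa I^\eta(\|f-\tilde f\|+d)$. Hence $d\le\sum_{k\ge1}(M\kappa)^kI^{k\eta}\|f-\tilde f\|$, and Young's inequality gives
\begin{equation}\label{lipH}
\|H(f)-H(\tilde f)\|_{L^q}\le\Theta\|f-\tilde f\|_{L^q}.
\end{equation}
In the case \eqref{theta}, H\"older's inequality gives $d\le\tilde\kappa\varrho\|f-\tilde f\|_{L^q}+M\tilde\kappa\tau^{1-\eta}I^\eta d$. So $d\le\tilde\kappa\varrho E_\eta(M\tilde\kappa\tau)\|f-\tilde f\|_{L^q}$, and \eqref{lipH} holds again.

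Given $\vartheta\in L^q$ and $\epsilon>0$, set $f_0=0$ and $\vartheta_0=\vartheta$. By (H5), choose recursively $u_n$ with $\|\mathbb F(Bu_n-\vartheta_n)\|\le2^{-n-1}\epsilon$ and $\|Bu_n\|_{L^q}\le\aleph\|\vartheta_n\|_{L^q}$, and put
\[
f_{n+1}=f_n+Bu_n,\qquad\vartheta_{n+1}=H(f_n)-H(f_{n+1}).
\]
Then $\|\vartheta_n\|_{L^q}\le(\aleph\Theta)^n\|\vartheta\|_{L^q}\to0$, and
\[
f_n+H(f_n)-\vartheta=\sum_{k<n}(Bu_k-\vartheta_k)-\vartheta_n .
\]
Thus $\limsup_n\|z^{f_n}(\tau)-z^0(\tau)-\mathbb F\vartheta\|\le\epsilon$, where $f_n=B\sum_{k<n}u_k$.

Finally, Lemma~\ref{l3}(i) gives $\mathbb F((D^\eta\chi)y-\chi Ay)=\chi(\tau)y$ for $y\in D(A)$. So the range of $\mathbb F$ is dense, and the final states are dense.
\end{proof}

\begin{remark}
Consider the inequality in hypothesis (H8) of \cite{SSH} for $r=m$. Deleting its impulse and memory terms leaves an inequality that implies $\aleph\Theta<1$, with $\Theta$ as in \eqref{theta}. The deleted terms contain the factor $(1-\eta q)^{-1/q}$. It comes from $\int_{p_r}^{t_{r+1}}(t-p_r)^{-\eta q}\,dt$, which diverges for $q>1/\eta$. The proof above needs no $L^q$ bound on $\phi_r$, so it also repairs this point.
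\end{remark}

\section{Examples}\label{s6}

\begin{example}\label{e1}
On the intervals $(p_r,t_{r+1}]$, consider
\[
{}_0D_t^\eta z=\partial_x^2z+f(z)+u(t)\,\frac{2\sin x}{5-4\cos x},\qquad 0<x<\pi,\qquad z(t,0)=z(t,\pi)=0,
\]
with any impulses satisfying (H2). Let $f:\mathbb R\to\mathbb R$ be Lipschitz with $f(s)/s\to0$ as $|s|\to\infty$. An instance is $f(s)=cs/\log(2+s^2)$ with any $c\in\mathbb R$. Take $Z=L^2(0,\pi)$ and $U=\mathbb R$, and let $A$ be the Dirichlet Laplacian. For each $\alpha>0$ we have $|f(s)|\le\alpha|s|+C_\alpha$, so (H1) and (H3) hold.

The control profile is $b=\sum_{n\ge1}2^{-n}\sin nx$, which lies in every $D(A^k)$. Suppose $\sum c_n\sin nx$ is orthogonal to all $A^kb$. The function $\sum c_n2^{-n}\cos ns$ is analytic in a strip around the real axis, and its Taylor series at $0$ vanishes. Hence all $c_n$ are zero. By Proposition~\ref{p1}(ii) and Theorem~\ref{t2}, the system is approximately controllable for every $\eta\in(0,1)$.

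Next let $\alpha_n=\sqrt{2/\pi}\sin nx$ and $x_n^*=\alpha_n-\langle\alpha_n,b\rangle b/\|b\|^2$. Then $x_n^*\in N_B$, $\|x_n^*\|\to1$ and $\|(A+n^2)x_n^*\|=O(n^22^{-n})$. Use \eqref{bad} with $x^*=x_n^*$, $\lambda=n^2$ and $e=x_n^*/\|x_n^*\|^2$. This gives linear maps $h$ with norms tending to $0$, each of which destroys approximate controllability when $m=0$ and $z_0=0$.

Consequently the limit $0$ in (H3) cannot be replaced by any positive bound. By Theorem~\ref{t4}, the range condition (H5) fails for this pair, so the theorem of \cite{SSH} does not apply to it.
\end{example}

\begin{example}\label{e2}
Let $Z=L^2(\mathbb R)$, $A=d/dx$, $U=\mathbb R$ and $Bu=u\,e^{-x^2}$. The translation semigroup is neither compact nor differentiable. The derivatives of $e^{-x^2}$ span all products of this function with polynomials, and these are dense in $Z$. So (H4) holds. For every $c\in\mathbb R$, the map
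\[
h(t,z)=\frac{c\,|z(\cdot)|}{\log(2+\|z\|)}
\]
is Lipschitz and sublinear. Theorem~\ref{t2} gives approximate controllability with one scalar control, for all impulses satisfying (H2).
\end{example}

\begin{example}\label{e3}
Let $A$ be as in Example~\ref{e1}, let $U=Z$, and let $B$ be multiplication by the indicator function of $(0,1)$. The fractional heat equation with zero initial datum and control on an open subset is approximately controllable \cite{FY}. Since finitely supported sequences are dense in $c_0(Z)$, the same holds for the linear system with operators $\mathbf A,\mathbf B$.

However, $N=C_c^\infty(1,\pi)$ lies in $N_B$ and is invariant under $A^*$, so (H4) fails. The proof of Theorem~\ref{t3} gives a sublinear Lipschitz nonlinearity on $c_0(Z)$ for which the final states avoid a ball. Hence (H4) cannot be replaced in Theorem~\ref{t2} by approximate controllability of the linear part.
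\end{example}

\section{Concluding Remarks}\label{s7}

Condition (H4) involves only $A$ and $B$. For globally Lipschitz nonlinearities satisfying (H3), it gives approximate controllability of \eqref{sys} for all orders in $(0,1)$, all impulse schedules and all impulses that are continuous in time. In reflexive spaces it is also necessary, in the two senses of Theorem~\ref{t3}.

We do not claim that (H4) is necessary for approximate controllability alone on the original space $Z$, where compactness may help. A characterization in that setting is left open, as is Theorem~\ref{t3} for nonreflexive $Z$. It would also be of interest to treat boundary controls and nonlocal initial conditions.

\end{document}
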